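# Minmax-distance approximation and separation problems: the price of mixing gauges

Claude

*Autonomous unpublished manuscript*

**Abstract** Plastria and Carrizosa showed that the basic geometrical property of center hyperplanes in $\mathbb R^d$ survives when the points use different gauges. We determine what is lost algorithmically. Fix $k\ge2$, let the points use weighted versions of $k$ gauges, and consider methods that consult one gauge at a time, for instance by evaluating distances or by solving single-gauge problems. For unconstrained center hyperplanes under $k$ norms, any approximation ratio below $k$ requires $2^{\Omega(d)}$ bits of information. Any ratio above $k$ needs only polynomially many, in $d$ and the logarithm of the distortion of the norms. For the distance to linear separability, and for constrained center hyperplanes, the threshold is exactly $2k-1$ for norms and $k+(k-1)\sigma$ for gauges of skewness at most $\sigma$. These thresholds count information and not computing time. When $k$ is part of the input and the norms are polyhedral and given by their vertices, the unconstrained center problem can be approximated within $(1+\varepsilon)k$ in polynomial time, whereas ratio $k^{1-\varepsilon}$ is NP-hard.

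**Keywords** Center hyperplane · Linear separation · Mixed gauges · Lower bounds · Plank theorem

**Mathematics Subject Classification** 90C47 · 90C60 · 68Q11

## 1 Introduction

A center hyperplane of a finite set in $\mathbb R^d$ minimizes the largest distance to its points. It serves as an extensive facility in location theory and as a minmax fit in regression [13]. A companion problem in classification asks for the smallest perturbation that makes two finite sets linearly separable. In both settings different points may call for different measures of distance, for example when the data come from several sources.

Plastria and Carrizosa [11] allow each point its own gauge. They prove that some optimal hyperplane still has at least $d+1$ active points, as it has for a common norm. They do so for the center problem, with or without side constraints, and for the separation problem. Their explicit enumeration algorithm is for a common gauge, and they close by asking for efficient algorithms and heuristics in high dimension.

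One may therefore hope that mixing gauges is as harmless for computation as it is for the number of active points, so that a solver for each gauge separately would suffice to solve the mixed problem. In this paper we show that this fails for two norms already, and we find how close one can get. Our model covers all methods that consult the gauges one at a time, however hard the single-gauge problems they solve.

With $k$ norms, $k$ fixed, the best ratio obtainable without an exponential amount of information is $k$ for the unconstrained center problem and $2k-1$ for the other two problems, up to an arbitrarily small error. Thus the two-sided and the one-sided problems, which have the same geometry in [11], have different thresholds. For asymmetric gauges the second threshold becomes $k+(k-1)\sigma$, where $\sigma$ bounds the skewness.

Sect. 2 describes the problems and the model. Sect. 3 treats unconstrained center hyperplanes under norms, first in this model and then for arbitrary polynomial-time algorithms. Earlier work is discussed in Sect. 3.4. Sect. 4 treats separation, side constraints and asymmetric gauges.

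## 2 Gauge distances and decomposition methods

A gauge $\nu$ is given by its unit ball $B$, a compact convex set with the origin in its interior. Its dual is $\nu^\circ(u)=\max_{v\in B}\langle u;v\rangle$. It has *skewness at most* $\sigma\ge 1$ if $-B\subset\sigma B$, or equivalently if $\nu^\circ(-u)\le\sigma\nu^\circ(u)$ for all $u$. Norms are the case $\sigma=1$. By [10], the distance from $a$ to the hyperplane $\langle u;x\rangle=\beta$ is

$$\max\left\{\frac{\beta-\langle u;a\rangle}{\nu^\circ(u)},\ \frac{\langle u;a\rangle-\beta}{\nu^\circ(-u)}\right\}.$$

Let $\nu_1,\dots,\nu_k$ be gauges with unit balls $B_1,\dots,B_k$, and let $S^\ge,S^\le$ be finite sets of points. Each point $a$ has a *class* $i$ and a weight $\omega_a>0$, and uses the gauge $\omega_a\nu_i$. For $w=(u,\beta)$ put

$$\begin{aligned}
g_i^+(w)&=\max\{0,\ \omega_a(\beta-\langle u;a\rangle):a\in S^\ge\text{ of class }i\},\\
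g_i^-(w)&=\max\{0,\ \omega_a(\langle u;a\rangle-\beta):a\in S^\le\text{ of class }i\}.
\end{aligned}$$

Two more finite sets $A^\ge,A^\le$ define the convex cone $W$ of all $(u,\beta)$ with $\langle u;a\rangle\ge\beta$ on $A^\ge$ and $\langle u;a\rangle\le\beta$ on $A^\le$. The problems of [11] have the form

$$z^*=\min_{w\in W,\ u\ne0}\Phi(w),\qquad \Phi(w)=\max_{i}\max\left\{\frac{g_i^+(w)}{\nu_i^\circ(u)},\frac{g_i^-(w)}{\nu_i^\circ(-u)}\right\}.\tag{1}$$

In the *constrained center problem* $S^\ge=S^\le=A$. In the *separation problem* $A^\ge=A^\le=\emptyset$, and $z^*$ is the distance to linear separability. In the *unconstrained center problem* both conditions hold.

**Assumption** Problem (1) is feasible and $z^*>0$. A number $D\ge2$ is known with $D^{-1}\|u\|_\infty\le\nu_i^\circ(u)\le D\|u\|_\infty$ for all $i$ and $u$.

The minimum is then attained [11, Theorems 2 and 13].

A *decomposition method* knows all the data except the gauges. It learns about these by asking yes/no questions adaptively. Each question concerns a single gauge and is otherwise arbitrary. Computation is free and random choices are allowed. The method has *ratio* $\rho$ if, on each instance, with probability at least $2/3$ it returns a feasible $w$ with $\Phi(w)\le\rho z^*$.

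An answer of $b$ bits counts as $b$ questions. So the method may evaluate distances, projections and subgradients. It may also have any center or separation problem for one of the gauges solved globally, with points, weights and constraints of its own choice. It pays only for the bits it reads.

Our lower bounds rest on the following theorem on set disjointness [4]; see also [1]. Suppose that $k$ players hold subsets $C_1,\dots,C_k$ of a set of size $m$, share random bits, and communicate on a blackboard. To distinguish, with error probability at most $1/3$, pairwise disjoint sets from sets that all have a common element, they must write $\Omega(m)$ bits in the worst case, for fixed $k\ge2$.

**Lemma 1** *Fix $k\ge2$ and all the data except the gauges. Let each $\nu_i$ be determined by a subset $C_i$ of a set $C$. Suppose that $z^*\le1$ when the $C_i$ have a common element, and $z^*>\rho$ when they are pairwise disjoint. Then a decomposition method with ratio $\rho$ asks $\Omega(|C|)$ questions on one of these instances.*

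*Proof* The players simulate the method, with player $i$ writing the answers about $\nu_i$. Each then writes one more bit, telling whether the two terms of that class in (1) are at most $\rho$ at the output. They report a common element if the output is feasible and all $k$ answers are positive. This is always correct for disjoint sets, and correct with probability at least $2/3$ for sets with a common element. $\square$

Write $x\in\mathbb R^{qL}$ as $L$ blocks $x^1,\dots,x^L\in\mathbb R^q$, and let $N(x)=\max_l\|x^l\|_1$. For a word $s\in\{1,\dots,q\}^L$, let $\chi_s$ be the vector whose block $l$ is the $s_l$-th unit vector, and put $y_s(x)=\langle x;\chi_s\rangle/L$. Thus $N(\chi_s)=y_s(\chi_s)=1$.

**Lemma 2** *Let $0<\delta<1$ and $q=\lceil4^{k^2/\delta}\rceil$. For each $L$ there is a set $C$ of $2^L$ words with the following property. If $C_1,\dots,C_k\subset C$ are pairwise disjoint, then for each $x$ there is an $i$ such that*

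$$|y_s(x)|\le(1/k+\delta)N(x)\quad\text{for all }s\in C_i.$$

*Proof* At most $2^Lq^{L-\delta L/k^2}\le 2^{-L}q^L$ words agree with a given word in more than $\delta L/k^2$ positions. We can therefore choose greedily $2^L$ words, any two of which agree in at most $\delta L/k^2$ positions.

If the property failed, there would be distinct words $s^1,\dots,s^k\in C$ with $\sum_i|y_{s^i}(x)|>(1+k\delta)N(x)$. A position where these words all differ contributes at most $N(x)/L$ to the sum. There are at most $\delta L$ other positions, each contributing at most $kN(x)/L$. This is a contradiction. $\square$

For the upper bounds we need to name points of a unit ball with few bits.

**Lemma 3** *For $0<\zeta\le1$ there is a finite set $X$, depending only on $d,D,\zeta$, with $\log|X|=O(d\log(dD/\zeta))$ and*

$$\max_{v\in X\cap B_i}\langle u;v\rangle\ge\nu_i^\circ(u)/(1+\zeta)\quad\text{for all }i,u.$$

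*Proof* Let $\eta=\zeta/((1+\zeta)dD)$ and $X=\eta\mathbb Z^d\cap[-D,D]^d$. The ball $B_i$ lies in $[-D,D]^d$ and contains the $\ell_1$-ball of radius $1/D$. By convexity, for each $v\in B_i$ it contains $v/(1+\zeta)+[-\eta,\eta]^d$. Take $v$ attaining $\nu_i^\circ(u)$. Round each coordinate of $v/(1+\zeta)$ to a multiple of $\eta$, upwards where $u$ is positive and downwards elsewhere. $\square$

## 3 Center hyperplanes under mixed norms

In this section the problem is unconstrained and the $\nu_i$ are norms. With $g_i=\max\{g_i^+,g_i^-\}$, which is a seminorm, we have $\Phi(w)=\max_ig_i(w)/\nu_i^\circ(u)$.

### 3.1 A lower bound

**Theorem 4** *Fix $k\ge2$ and $\rho<k$. For infinitely many $d$, every decomposition method with ratio $\rho$ for the unconstrained center problem with $k$ norms asks $2^{\Omega(d)}$ questions on some instance with $O(d)$ points and $D=k$.*

*Proof* Choose $\delta$ with $(1/k+\delta)^{-1}>\rho$, take $q$ and $C$ from Lemma 2, and let $d=qL$. Let $P$ consist of the $L2^q$ vectors that have entries $\pm1$ in one block and vanish elsewhere. The points of class $i$ are those of $iP$, with weight $1/i$. As $P=-P$,

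$$g_i(u,\beta)=N(u)+|\beta|/i .$$

Given $C_i\subset C$, let $B_i$ be the convex hull of the vectors $\pm\chi_s/L$ $(s\in C_i)$ and $\pm e_j/k$, where the $e_j$ are the unit vectors. Then

$$\nu_i^\circ(u)=\max\{\|u\|_\infty/k,\ |y_s(u)|:s\in C_i\},$$

which lies between $\|u\|_\infty/k$ and $\|u\|_\infty$.

If $s$ belongs to all $C_i$, then $\Phi(\chi_s,0)\le1$. If the $C_i$ are pairwise disjoint, Lemma 2 and $\|u\|_\infty\le N(u)$ give for each $u$ an $i$ with $\nu_i^\circ(u)\le(1/k+\delta)N(u)$. Hence $z^*>\rho$, and Lemma 1 applies. $\square$

### 3.2 An algorithm attaining the bound

We use Ball's plank theorem in its matrix form [3, Theorem 2′]: *if $M$ is a real $k\times k$ matrix with unit diagonal, there is $\lambda$ with*

$$\|\lambda\|_1\le1\quad\text{and}\quad|(M\lambda)_i|\ge1/k\ \text{ for all }i.\tag{2}$$

For a positive vector $t\in\mathbb R^k$ define

$$F_i(t)=\max\{\nu_i^\circ(u):g_j(w)\le t_j\text{ for all }j\}.$$

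Then $1/F_i(t)$ is the value of a center problem with the single norm $\nu_i$: it involves all the points, and those of class $j$ have weights $\omega_a/t_j$. To *solve this subproblem within* $\alpha\ge1$ means to find $w$ and $v\in B_i$ with $g_j(w)\le t_j$ for all $j$ and $\langle u;v\rangle\ge F_i(t)/\alpha$. An optimal hyperplane, suitably scaled, together with a direction of projection onto it, gives $\alpha=1$.

**Theorem 5** *For the unconstrained center problem with $k$ norms and any integer $T\ge1$, solving $kT$ single-norm subproblems within $\alpha$ yields a hyperplane with*

$$\Phi(w)\le\alpha kD^{2/T}z^*.$$

*In particular, for fixed $k$ and $\rho>k$, some deterministic decomposition method has ratio $\rho$ and asks $O(d\log(dD)\log D)$ questions.*

*Proof* Start with $t^0=(1,\dots,1)$. For $m=1,\dots,T$ and each $i$, let $w_i^m=(u_i^m,\beta_i^m)$ and $v_i^m$ solve the subproblem for $F_i(t^{m-1})$, and set $t_i^m=\langle u_i^m;v_i^m\rangle$.

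Scale an optimal solution $w^*$ so that $\max_jg_j(w^*)=1$. We claim that $g_j(w^*)\le(\alpha z^*)^mt_j^m$ for all $j$ and $m$. This holds for $m=0$. If it holds for $m-1$, then $(\alpha z^*)^{1-m}w^*$ is feasible in the definition of $F_i(t^{m-1})$, so

$$t_i^m\ge(\alpha z^*)^{-m}z^*\nu_i^\circ(u^*)\ge(\alpha z^*)^{-m}g_i(w^*).\tag{3}$$

This proves the claim. Some $j$ has $z^*\nu_j^\circ(u^*)\ge1$, so every $i$ has $z^*\nu_i^\circ(u^*)\ge D^{-2}$. By the first inequality in (3),

$$\mu:=\big(\min_it_i^T\big)^{1/T}\ge D^{-2/T}/(\alpha z^*).$$

Let $\bar t_i=\max_{1\le m\le T}\mu^{-m}t_i^m$. The term $m=T$ shows that $\bar t_i\ge1=t_i^0$. For each $i$ take an $m$ attaining this maximum, and put $w_i=\mu^{1-m}w_i^m$ and $v_i=v_i^m$. Then

$$g_j(w_i)\le\mu^{1-m}t_j^{m-1}\le\bar t_j\ \text{ for all }j,\qquad\langle u_i;v_i\rangle=\mu\bar t_i .$$

Apply (2) to $M_{ij}=\langle u_j;v_i\rangle/(\mu\bar t_i)$, and let $w=\sum_j\lambda_jw_j$. For each $i$ we get $g_i(w)\le\bar t_i$ and $\nu_i^\circ(u)\ge|\langle u;v_i\rangle|\ge\mu\bar t_i/k$. Hence $u\neq0$ and $\Phi(w)\le k/\mu$.

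For the last statement, ask in each subproblem only for a best $v\in X\cap B_i$, with $X$ as in Lemma 3. The corresponding $w$ is then found by linear programming, and $\alpha=1+\zeta$. Take $\zeta$ small and $T$ a large multiple of $\log D$. $\square$

### 3.3 Explicitly given norms

We now let $k$ be part of the input, and show that a loss of nearly the same order affects all polynomial-time algorithms, unless P = NP. For the matching upper bound, the proof of (2) in [3] has to be made effective.

**Lemma 6** *Fix $\varepsilon>0$. For rational $M$ with unit diagonal, a vector $\lambda$ satisfying (2) with $(1-\varepsilon)/k$ in place of $1/k$ can be computed in polynomial time.*

*Proof* Let $\zeta>0$ be a small rational. Replacing $M$ by $(M+\eta I)/(1+\eta)$ for a suitable $\eta\in[0,\zeta/k]$ costs at most $\zeta/k$ in (2), so we may assume $M$ nonsingular. For $\Theta=\operatorname{diag}(\theta_i)$ with $\theta_i\ge1$, put

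$$G=(\Theta MM^\top\Theta)^{1/2},\qquad U=(\Theta M)^{-1}G,\qquad\tau=\operatorname{tr}G .$$

Then $U$ is orthogonal, and $\tau$ is the nuclear norm of $\Theta M$. So $\tau\ge\sum_i\theta_i$, and the potential $\log(\tau^{2k}/\prod_i\theta_i^2)$ is nonnegative.

Start from $\Theta=I$, where the potential is polynomially bounded. While some $G_{ii}<(1-\zeta)\tau/k$, multiply that $\theta_i$ by $1+\zeta/3$. Let $\Gamma$ be this scaling and $x=(1+\zeta/3)^2-1\in[2\zeta/3,\zeta]$. By Cauchy–Schwarz, the square of the new nuclear norm is at most

$$\operatorname{tr}(\Gamma G\Gamma)\operatorname{tr}G\le\tau^2(1+x(1-\zeta)/k).$$

The potential thus falls by at least $\log(1+x)-x(1-\zeta)\ge\zeta^2/3$, and the loop ends after polynomially many steps.

Lemma 5 of [3] states that $\sum_i(GV)_{ii}^2/G_{ii}\le\operatorname{tr}G$ for positive definite $G$ and orthogonal $V$. Since $\theta_i=(GU^\top)_{ii}$, we obtain $\sum_i(\theta_i/G_{ii})^2\le k/(1-\zeta)$.

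Set $\xi_i=\theta_i/G_{ii}+\zeta$. While some $\xi_i(G\xi)_i<(1-\zeta)G_{ii}\xi_i^2$, change the sign of that $\xi_i$. This raises $\xi^\top G\xi$ by more than $4\zeta G_{ii}\xi_i^2\ge4\zeta^3(1-\zeta)\tau/k$. As $0\le\xi^\top G\xi\le\tau\|\xi\|_2^2=O(k\tau)$, there are $O(k^2/\zeta^3)$ changes. At the end

$$|(MU\xi)_i|=|(G\xi)_i|/\theta_i\ge1-\zeta,\qquad\|U\xi\|_1\le\sqrt k\,\|\xi\|_2\le k\big((1-\zeta)^{-1/2}+\zeta\big),$$

and we normalize $U\xi$.

Either loop may stop once the reverse inequalities hold with $2\zeta$ in place of $\zeta$. With this tolerance it suffices to compute the square root $G$ to polynomially many bits, since $\Theta M$ and its inverse are rational of polynomial size. $\square$

**Theorem 7** *Fix $0<\varepsilon<1$. Consider the unconstrained center problem with rational data and $k$ polyhedral norms given by the vertices of their unit balls, with $k$ and $d$ part of the input.*

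1. *Ratio $(1+\varepsilon)k$ can be achieved in polynomial time.*
2. *Achieving ratio $k^{1-\varepsilon}$ is NP-hard, even with unit weights and two points per norm.*

*Proof* 1. A valid $D$ of polynomial bit length is found by linear programming. Each subproblem in Theorem 5 takes one linear program per vertex. To keep the numbers short, shrink each $v_i^m$ so that $t_i^m$ is a power of $1+\zeta$, and round $\mu$ down to such a power. This loses at most a factor $(1+\zeta)^2$. Conclude with Lemma 6.

2. We reduce from the NP-complete problem 1-in-3-SAT [12], with $m$ variables and $m'$ clauses. Let $R$ be a positive integer and use coordinates $u_0,\dots,u_m$. A pair of vectors $(a,v)$ will stand for a class with the two points $\pm a$ and the unit ball $\operatorname{conv}\{\pm v,\pm e_0/(2R),\dots,\pm e_m/(2R)\}$. By symmetry $\beta=0$ is optimal, and the class contributes

$$\frac{|\langle u;a\rangle|}{\max\{|\langle u;v\rangle|,\ \|u\|_\infty/(2R)\}}.$$

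Scaling the points and the ball of a class by the same factor leaves this unchanged, so all points can be made distinct. We take the following pairs:

- $(e_p,\ 4(e_{p'}-ce_p))$, for all ordered pairs $(p,p')$ of the form $(0,j)$ or $(j,0)$ with $j\ge1$, and all multiples $c$ of $1/(4R)$ in $[-3/4,3/4]$;
- $(e_0\pm e_{j_1}\pm e_{j_2}\pm e_{j_3},\ 0)$ for each clause, with the variables and signs of its literals.

Thus $k=2m(6R+1)+m'\le RK$, where $K=14(m+m')$.

If some assignment makes exactly one literal of each clause true, let $u_0=1$ and let $u_j=\pm1$ encode it. Pairs of the first kind contribute at most 1 and the others 0, so $z^*\le1$.

Conversely let $\Phi(u,0)\le R$ and $\|u\|_\infty=1$. Every pair then satisfies

$$|\langle u;a\rangle|\le\max\{R|\langle u;v\rangle|,\ 1/2\}.\tag{4}$$

For $(p,p')$ as above, $|u_p|>1/2$ implies $|u_{p'}|>\frac34|u_p|$. Otherwise some $c$ is within $1/(8R)$ of $u_{p'}/u_p$, so that $R|\langle u;v\rangle|\le|u_p|/2$, against (4).

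Starting from a coordinate of modulus 1 we obtain in turn $|u_0|>3/4$, then $|u_j|>\frac34|u_0|>1/2$ for all $j\ge1$, and then $|u_0|>\frac34|u_j|$. So $u_j/u_0$ is within $1/3$ of its sign $\xi_j$. For each clause, (4) now bounds the modulus of the even integer $1\pm\xi_{j_1}\pm\xi_{j_2}\pm\xi_{j_3}$ by $2/3+1$. This integer is therefore zero, and $\xi$ makes exactly one literal true.

Hence $z^*\le1$ for positive instances and $z^*>R$ for negative ones. With $R=K^{\lceil1/\varepsilon\rceil}$ the reduction is polynomial and $k^{1-\varepsilon}\le R$. $\square$

### 3.4 Connection with known results

The earlier complexity results known to us concern a single norm. For the Euclidean norm the problem is that of the width of a point set. It is NP-hard [8], and for $n$ points it can be approximated within $O(\sqrt{\log n})$; see [14], which also gives an inapproximability result. Oracle bounds for the width and other radii of a convex body are given in [5]. The obstacle found here is of another kind. In Theorem 4 single-norm problems are solved for free, and in Theorem 7 they reduce to linear programs.

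The use of $k$-party disjointness to create a gap of $k$ comes from the study of frequency moments [1] and of set packing [9]. One-round communication bounds for $(1+\varepsilon)$-approximate support vector machines appear in [6].

In Theorem 5, taking the maximum of rescaled iterates is a device from nonlinear Perron–Frobenius theory [7]. Zhang [16] applies Ball's theorem to the sign-real spectral radius, a max–min ratio of linear forms that resembles (1). Lemma 6 follows Ball's proof, including Bang's choice of signs, with local improvement in place of exact optimization.

## 4 Distance to linear separation

The rounding step of Theorem 5 uses negative coefficients. These are not available once points are assigned to a side of the hyperplane, and the threshold then changes.

**Theorem 8** *Fix $k\ge2$, $\sigma\ge1$ and $\rho<k+(k-1)\sigma$. For each of the following problems and infinitely many $d$, every decomposition method with ratio $\rho$ asks $2^{\Omega(d)}$ questions on some instance with $O(d)$ points and $D$ independent of $d$:*

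1. *the separation problem with $k$ gauges of skewness at most $\sigma$;*
2. *the constrained center problem with $k$ gauges of skewness at most $\sigma$;*
3. *the unconstrained center problem with $k$ gauges of unrestricted skewness.*

*Since $\sigma$ is arbitrary, part 3 applies to every constant ratio, already for $k=2$.*

*Proof* Put $c=1/(k+(k-1)\sigma)$ and $b=\sigma c<1$, so that

$$(1+b)/k-b=c.\tag{5}$$

Choose $0<\delta<1/3$ so small that

$$\frac{1-3\delta}{(c+2\delta)(1+\delta)+3\delta}>\rho,\tag{6}$$

and take $q$ and $C$ from Lemma 2. Let $d=qL+1$ and write $u=(u_0,x)$. Define $v_s$ by $\langle u;v_s\rangle=(1+b)y_s(x)-bu_0$. For $C_i\subset C$, let $Q_i$ be the convex hull of the vectors $v_s$ and $-v_s/\sigma$ $(s\in C_i)$ and of all $\pm ce_j$. Then $-Q_i\subset\sigma Q_i$. Since $\|v_s\|_1\le3$, the support function $h_i$ of $Q_i$ satisfies $c\|u\|_\infty\le h_i(u)\le3\|u\|_\infty$.

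Let $E$ be the set of the $L(q+1)$ vectors representing the linear forms $x_j^l$ and $u_0-\sum_jx_j^l$. Let $\mathcal K$ be the cone where all these forms are nonnegative. On $\mathcal K$ we have $N(x)\le u_0=\|u\|_\infty$ and $y_s(x)\ge0$, hence $-\langle u;v_s\rangle/\sigma\le cu_0$. By Lemma 2 and (5), if the $C_i$ are pairwise disjoint, then

$$\min_ih_i(u)\le(c+2\delta)u_0\quad\text{for all }u\in\mathcal K.\tag{7}$$

1. Take $B_i=Q_i$ for $i<k$ and $B_k=-Q_k$, and let $\Lambda=6(q+1)/(c\delta)$.

- $S^\ge$ consists of the points $-ie_0$ $(1\le i<k)$, of class $i$ and weight $1/i$, and of the points of $E$, of class 1 and weight $\Lambda$.
- $S^\le$ consists of $\Lambda e_0$, of weight $1/\Lambda$, and of the origin, of weight $\Lambda$, both of class $k$.

Then $\Phi(u,\beta)$ is the largest of the numbers

$$\frac{u_0+\beta/i}{h_i(u)}\ (i<k),\qquad\frac{u_0-\beta/\Lambda}{h_k(u)},\tag{8}$$

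$$\frac{\Lambda(\beta-\langle u;f\rangle)}{h_1(u)}\ (f\in E),\qquad\frac{-\Lambda\beta}{h_k(u)}.\tag{9}$$

This maximum is positive: if no term of (9) is positive, then $\beta\ge0$ and $u\in\mathcal K\setminus\{0\}$, so $u_0+\beta>0$. If $s$ belongs to all $C_i$, then $w_s=((1,\chi_s),0)$ has $\Phi(w_s)\le1$.

Now let the $C_i$ be pairwise disjoint, and suppose that $\Phi(u,\beta)\le\rho<1/c$ with $\|u\|_\infty=1$. Put $\theta=3/(c\Lambda)=\delta/(2q+2)$. From (9) we get

$$-\theta\le\beta\le\langle u;f\rangle+\theta\quad\text{for all }f\in E.$$

In particular $\beta\le1+\theta$ and $\langle u;f\rangle\ge-2\theta$. Therefore $\tilde u=u+2\theta(q+1,1,\dots,1)$ lies in $\mathcal K$, and $\|\tilde u-u\|_\infty=\delta$. It follows that $|\tilde u_0-1|\le\delta$ and $u_0\ge1-2\delta$.

All numerators in (8) are thus at least $1-3\delta$. By (7) applied to $\tilde u$, one of the denominators is at most $(c+2\delta)(1+\delta)+3\delta$. By (6) this contradicts $\Phi(u,\beta)\le\rho$. So $z^*>\rho$, and Lemma 1 applies.

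2. Keep the gauges. Let $A$ consist of the $k$ points $-ie_0$ $(1\le i<k)$ and $\Lambda e_0$, with the same classes and weights, and let $A^\ge=E$ and $A^\le=\{0\}$. At a feasible solution no term of (9) is positive, so the objective is at least that of part 1. When $s$ belongs to all $C_i$, the solution $w_s$ is feasible and has value at most 1. Lemma 1 applies again.

3. Let $A=S^\ge\cup S^\le$, and replace each $Q_i$ by $\operatorname{conv}(Q_i\cup\{-\Lambda e_0\})$. This does not change $h_i(u)$ when $u_0\ge0$. Every hyperplane has an equation with $u_0\ge0$, and its value in the center problem is then at least the value in part 1.

At $w_s$, the only distances not already counted in (8) and (9) are those of the points $f\in E$. They equal $\Lambda\langle u;f\rangle/h_1(-u)$, which is at most 1 because $\langle u;f\rangle\in\{0,1\}$ and now $h_1(-u)\ge\Lambda$. Lemma 1 applies once more. $\square$

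*Remark 9* Theorems 4 and 8 also hold for smooth gauges. As in [11], add a small multiple of the Euclidean norm to each dual gauge; this preserves the gap and the bound on the skewness. They also limit methods that return a list of candidates containing one of ratio $\rho$. Testing a candidate in Lemma 1 costs $k$ bits, so either the list or the number of questions is exponential in $d$.

To match Theorem 8 by the method of Sect. 3.2 one would need a plank theorem for non-symmetric bodies, which is the subject of Bang's affine plank conjecture; see [2]. We avoid it by selecting the hyperplanes to be combined so that their plain average is good. The elimination of candidates below is in the spirit of Yannakakis' protocol for cliques and independent sets [15].

**Theorem 10** *Fix $k\geq2$, $\sigma\ge1$ and $\rho>k+(k-1)\sigma$. For the separation problem and the constrained center problem with $k$ gauges of skewness at most $\sigma$, some deterministic decomposition method has ratio $\rho$ and asks $O(d^2\log^2(dD)\log^{2k+1}D)$ questions, whatever the number of points.*

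*Proof* Put $\sigma'=(1+\zeta)\sigma$ and $c=1/(k+(k-1)\sigma')$, with $\zeta>0$ so small that $(1+\zeta)^3/c\le\rho$. Take $X$ from Lemma 3.

*Candidates.* Fix $r>0$ and positive numbers $t_i^+,t_i^-$ with $1/\sigma'\le t_i^+/t_i^-\le\sigma'$. A *candidate* is a tuple $p=(v_i^+(p),v_i^-(p))_{i\le k}\in X^{2k}$ for which some $w\in W$ satisfies

$$g_i^\pm(w)\le rt_i^\pm\quad\text{and}\quad\langle\pm u;v_i^\pm(p)\rangle\ge t_i^\pm\quad\text{for all }i\text{ and both signs}.$$

Choose one such $w_p=(u_p,\beta_p)$ for each candidate. No question is needed for this. Call $p$ *$i$-valid* if $v_i^+(p),v_i^-(p)\in B_i$, and *valid* if it is $i$-valid for all $i$.

Say that class $i$ is *served* at $w$ if $\nu_i^\circ(\pm u)\ge ct_i^\pm$ for both signs. Since $W$ and the $g_i^\pm$ are convex, a convex combination of the $w_p$ at which all classes are served is feasible and has value at most $r/c$. We give a procedure that either finds such a combination or establishes that no candidate is valid.

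Define

$$Z_i^\pm(p)=\{p':\langle\pm u_{p'};v_i^\pm(p)\rangle\le-\sigma'ct_i^\pm\},$$

and note that $p\notin Z_i^\pm(p)$. If $p$ is $i$-valid, then class $i$ is served on the whole convex hull of $\{w_{p'}:p'\in Z_i^+(p)\}$. Indeed, on this hull

$$\nu_i^\circ(-u)\ge\sigma'ct_i^+\ge ct_i^-,\qquad\nu_i^\circ(u)\ge\nu_i^\circ(-u)/\sigma'\ge ct_i^+.$$

The same holds for $Z_i^-(p)$.

*One round.* Let $\mathcal U\neq\emptyset$ be the set of candidates not yet discarded, and let $\kappa=1/(64k^2)$. A round maintains a nonempty set $V\subset\mathcal U$ and a set $I$ of classes, such that each class outside $I$ is served on the convex hull of $\{w_p:p\in V\}$. Initially $V=\mathcal U$ and $I=\{1,\dots,k\}$. If $I$ becomes empty, return any $w_p$ with $p\in V$.

Call $p\in V$ *$i$-heavy* if $|Z_i^\pm(p)\cap V|\ge\kappa|V|$ for one of the two signs. There are two cases.

(a) For some $i\in I$, at least $\kappa|V|$ candidates are $i$-heavy. Ask for an $i$-valid one among them. If there is none, discard them all and end the round. If the answer is $p$, replace $V$ by a set $Z_i^\pm(p)\cap V$ of size at least $\kappa|V|$, remove $i$ from $I$, and continue the round.

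(b) Otherwise, join $p,p'\in V$ by an edge if $p'\in Z_i^\pm(p)$ or $p\in Z_i^\pm(p')$ for some $i\in I$ and some sign. Each class and sign accounts for at most $2\kappa|V|^2$ edges. The average degree is therefore at most $8k\kappa|V|=|V|/(8k)$, and the set $V'$ of vertices of degree at most $|V|/(4k)$ has at least $|V|/2$ elements.

For each $i\in I$ in turn, consider the elements of $V'$ that are adjacent to none of those chosen so far in this step. There are at least $|V|/4$ of them. Ask for an $i$-valid one, $p_i$, repetitions being allowed. If there is none, discard them all and end the round.

If all $p_i$ $(i\in I)$ are found, return the average $w$ of the $w_{p_i}$. No two $p_i$ are adjacent, so with $m=|I|\le k$ we have, for $i\in I$,

$$\nu_i^\circ(\pm u)\ge\langle\pm u;v_i^\pm(p_i)\rangle\ge\frac{1-(m-1)\sigma'c}{m}\,t_i^\pm\ge ct_i^\pm .$$

Thus all classes are served at $w$.

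*Cost.* A round receives at most $k$ answers, each about one gauge and of $O(d\log(dD))$ bits. Unless it returns a solution, it discards at least $\kappa^k|\mathcal U|$ candidates, none of them valid. So after $O(d\log(dD))$ rounds a solution has been returned or $\mathcal U$ is empty.

*Choice of $r$ and $t$.* Let $w^*$ be optimal, with $\|u^*\|_\infty=1$. Let $t_i^\pm$ be the largest power of $1+\zeta$ not exceeding $\nu_i^\circ(\pm u^*)/(1+\zeta)$. Let $r$ be the least power of $1+\zeta$ that is at least $(1+\zeta)^2z^*$. The ratios $t_i^+/t_i^-$ are then admissible, $g_i^\pm(w^*)\le rt_i^\pm$, and Lemma 3 provides a valid candidate. For these values the procedure returns a solution of value at most $r/c\le\rho z^*$.

Each $t_i^\pm$ has $O(\log D)$ possible values. So has $r$, because $z^*$ is within a factor $D$ of the value of (1) with all dual gauges replaced by $\|\cdot\|_\infty$, which is known without questions. Run the procedure for all admissible choices, and return a solution found with the least $r$. $\square$

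## 5 Concluding remarks

For a fixed number $k\ge2$ of gauges consulted one at a time, we have found the exact ratio at which the required information passes from polynomial to exponential. It is $k$ for unconstrained center hyperplanes under norms. It is $k+(k-1)\sigma$ for separation and for constrained center hyperplanes under gauges of skewness at most $\sigma$. Any heuristic built on the active-point properties of [11] that accesses the gauges in this way is subject to these bounds.

Three questions remain. For unconstrained center hyperplanes with $1<\sigma<\infty$, Theorems 4 and 10 only place the threshold between $k$ and $k+(k-1)\sigma$. The method of Theorem 10 asks few questions but handles exponentially many candidates, and we have no counterpart of Theorem 7(1) for separation. Finally, our information bounds do not cover global solvers that work on several gauges jointly, and it would be of interest to know the threshold when each subproblem may involve $j$ of the $k$ gauges.
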